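# The sample complexity of small Lebesgue constants in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be an $m$-dimensional model space. With unlimited data, the smallest Lebesgue constant of a regression onto $\Phi$ is its projection constant $\lambda$. We determine what can be guaranteed with $n$ well-chosen samples. For $n=m^{1+\alpha}$ with $1/\alpha\notin\mathbb N$, the best possible amplification of the approximation error, in the worst case over all such spaces, converges to the Moore bound
$$1+\lambda\sum_{j<\lceil 1/\alpha\rceil}(\lambda-1)^j .$$
A linear rule on independent random points attains this value, and no deterministic algorithm does better, even a nonlinear and adaptive one. There is a sharp threshold at $\lambda=2$. Below it, $O(m)$ points always give a bounded Lebesgue constant. From $\lambda=2$ on, $m^{1+o(1)}$ points do not. We also give a generalized least squares estimator that attains the optimal power of $\lambda$ and has stochastic error of order $\sqrt{m\log m/n}$.

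## Introduction

The sup-norm bias of a linear regression is at most $1+\Lambda$ times the best approximation error, where $\Lambda$ is the Lebesgue constant. Benning [3] describes regression design as a two-step procedure: find a continuous projection with small Lebesgue constant, then imitate it with finitely many samples. For general model spaces, that paper has two guarantees for the second step. With about $m\log m$ samples the Lebesgue constant is $O(\sqrt m)$, however good the continuous projection was. With about $m^2\log m$ samples it is within $O(1)$ of the continuous one.

This leaves a basic question open. If a model space admits a good projection, how many samples does the best method need in order to profit from it?

**Contributions.** We answer this question for arbitrary model spaces, without any localization, smoothness or algebraic structure.

- The worst-case optimal constant is a step function of $\log n/\log m$. We find the position and the exact height of every step (Theorem 2.1). In particular, retaining the constant $\lambda$ takes $m^{2-o(1)}$ samples, while $m^{1+\alpha}$ samples give a dimension-free constant for every $\alpha>0$.
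- A linear number of samples guarantees a dimension-free constant if and only if $\lambda<2$ (Corollary 2.2).
- An explicit generalized least squares (GLS) estimator attains the optimal power of $\lambda$ and also controls the noise (Theorem 3.1).

**Related work.** Krieg, Pozharska, Ullrich and Ullrich [12] showed that $2m$ points always give a Lebesgue constant $O(\sqrt m)$. Without further assumptions, polynomial oversampling improves this by at most a logarithmic factor [10]; see [8, 14] for the same phenomenon in learning theory.

Kashin, Konyagin and Temlyakov [10] asked which characteristics of a space allow better bounds. Their Theorem 2.1 discretizes the sup-norm up to a constant multiple of the norm of a given projection, using $O(m^2\log^3m)$ points. The general concentration bounds for Lebesgue constants in [3] and in Maran and Szepesvári [15] also need a quadratic sample size to give a bounded deviation. Nearly linear sample sizes are known for localized bases such as splines and wavelets [6]. We know of no earlier dimension-free bound in terms of the projection constant alone with $m^{2-c}$ samples.

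Several of our tools are borrowed:

- Recovery by $\ell^1$-minimization is standard in optimal recovery [7].
- The sampling measure combines the Kiefer–Wolfowitz design [11] with a change of density in the manner of Johnson and Jones [9].
- Lemma 4.3(i) is a form of the PAC-Bayesian margin bound [13, 16].
- The lower bound uses the $\ell^1$-isometry property of expanders [5].

Lemma 4.3(ii) is related to, but does not use, the linear-size sparsifiers of [2, 17] and the weak margin nets of [1]. The sample sizes $m^{1+1/k}$ are familiar from graph spanners [4].

**Reader's guide.** Section 1 defines the quantities of interest. Sections 2 and 3 state the bounds on the approximation error and on the stochastic error. Section 4 describes the designs behind them. All proofs are in Appendix A. The letter $C$ denotes absolute constants unless stated otherwise.

## 1 Regression

Let $\mathbb X$ be a set, $B(\mathbb X)$ the space of bounded real functions on it, and $\Phi\subseteq B(\mathbb X)$ a subspace of dimension $m\ge2$. Write
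$$\mathcal E_\Phi[f]=\inf_{\varphi\in\Phi}\|f-\varphi\|_\infty,\qquad \|f\|_S=\max_{x\in S}|f(x)|\quad\text{for finite }S\subseteq\mathbb X .$$
Norms of vectors are written $|\cdot|_p$. Weighted sup-norms reduce to this setting after multiplying all functions by the weight.

**Definition 1.1 (Rules and regression projections).** A *rule* with nodes $x_1,\dots,x_n$ is a map $Lf=\sum_i f(x_i)\ell_i$ with $\ell_i\in B(\mathbb X)$ and $L\varphi=\varphi$ for all $\varphi\in\Phi$. Its *Lebesgue constant* is
$$\Lambda(L)=\sup_{x\in\mathbb X}\sum_i|\ell_i(x)|.$$
It is a *regression projection* if all $\ell_i$ lie in $\Phi$.

Every rule satisfies Lebesgue's inequality $\|Lf-f\|_\infty\le(1+\Lambda(L))\,\mathcal E_\Phi[f]$.

**Definition 1.2 (Optimal constants).**

1. $N_n(\Phi)$ is the infimum of $\Lambda(L)$ over rules with at most $n$ nodes.
2. $\Lambda_n(\Phi)$ is the same infimum over regression projections.
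3. The *projection constant* is $\lambda(\Phi)=\inf_n\Lambda_n(\Phi)$.
4. The *amplification* $\mathcal A_n(\Phi)$ is the infimum of all $A$ for which some deterministic algorithm, reading at most $n$ adaptively chosen values of $f$, returns a function $\hat f$ with $\|\hat f-f\|_\infty\le A\,\mathcal E_\Phi[f]$ for every $f\in B(\mathbb X)$.

Lebesgue's inequality gives $\mathcal A_n\le1+N_n$.

**Lemma 1.3 (Norming constants).** Let $N_S=\sup\{\|\varphi\|_\infty:\varphi\in\Phi,\ \|\varphi\|_S\le1\}$.

(i) $N_S$ is the smallest Lebesgue constant of a rule with nodes in $S$.

(ii) $N_n(\Phi)\le\Lambda_n(\Phi)\le\lambda(\Phi)N_n(\Phi)$.

(iii) $\lambda(\Phi)$ is the infimum of the norms of all linear projections of $B(\mathbb X)$ onto $\Phi$.

By (iii), $\lambda(\Phi)$ is the usual absolute projection constant of the normed space $\Phi$.

## 2 Bounds on the approximation error

For $\lambda\ge1$ define
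$$M_0(\lambda)=0,\qquad M_{k+1}(\lambda)=\lambda+(\lambda-1)M_k(\lambda),\qquad\text{so that}\quad M_k(\lambda)=\lambda\sum_{j=0}^{k-1}(\lambda-1)^j .$$
For integer $\lambda$, the number $1+M_k(\lambda)$ is the Moore bound on the size of a graph of degree $\lambda$ and diameter $k$.

Let $N^*(m,n,\lambda)$, $\Lambda^*(m,n,\lambda)$ and $\mathcal A^*(m,n,\lambda)$ be the suprema of $N_n(\Phi)$, $\Lambda_n(\Phi)$ and $\mathcal A_n(\Phi)$ over all domains and all $m$-dimensional spaces with $\lambda(\Phi)\le\lambda$.

### 2.1 The exact worst case

**Theorem 2.1 (Staircase law).** *Fix $\lambda>1$ and $\alpha>0$ with $1/\alpha\notin\mathbb N$, and let $k=\lceil1/\alpha\rceil$. If $m\to\infty$ and $n=m^{1+\alpha+o(1)}$, then*
$$N^*(m,n,\lambda)\to M_k(\lambda)\qquad\text{and}\qquad\mathcal A^*(m,n,\lambda)\to1+M_k(\lambda).$$

The first three steps are as follows.

| Sample size $n=m^\gamma$ | Limit of $N^*$ |
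|---|---|
| $\gamma>2$ | $\lambda$ |
| $3/2<\gamma<2$ | $\lambda^2$ |
| $4/3<\gamma<3/2$ | $\lambda^3-\lambda^2+\lambda$ |

The heights remain bounded exactly when $\lambda<2$.

**Corollary 2.2 (Threshold at two).** *Fix $\lambda>1$.*

*(i) Let $\lambda<2$. For every $\varepsilon>0$ there is $C=C(\lambda,\varepsilon)$ such that all $m$-dimensional spaces with $\lambda(\Phi)\le\lambda$ satisfy, for $n\ge Cm$,*
$$N_n(\Phi)\le\frac{\lambda}{2-\lambda}+\varepsilon,\qquad \Lambda_n(\Phi)\le\frac{\lambda^2}{2-\lambda}+\varepsilon .$$
*The constant $\lambda/(2-\lambda)$ cannot be lowered, even with $n=m^{1+o(1)}$.*

*(ii) Let $\lambda\ge2$ and $n=m^{1+o(1)}$. Then $N^*$, $\Lambda^*$ and $\mathcal A^*$ tend to infinity.*

*(iii) If in (ii) also $\lambda>2$ and $\ln(n/m)/\ln\ln m\to\infty$, then the logarithm of each of the three quantities is*
$$(1+o(1))\,\frac{\ln(\lambda-1)\,\ln m}{\ln(n/m)} .$$

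### 2.2 Bounds in fixed dimension

Both results follow from two non-asymptotic theorems whose constants do not depend on $k$.

**Theorem 2.3 (Upper bound).** *Let $\lambda(\Phi)<\lambda$. There is a finitely supported probability measure $\mu$ on $\mathbb X$ such that, for all integers $k\ge1$ and all $\varepsilon\in(0,1]$, the bound*
$$N_S\le M_k\big((1+\varepsilon)\lambda\big)$$
*holds*

*(i) with probability at least $1-1/n$ for a set $S$ of $n\ge3$ independent samples from $\mu$, provided that $n/\ln n\ge(4\lambda)^{60/\varepsilon}m^{1+1/k}$;*

*(ii) for some set $S$ with $|S|\le C(4\lambda)^{165/\varepsilon}m^{1+3/k}$.*

**Theorem 2.4 (Lower bound).** *Let $\lambda\ge1$, $\varepsilon\in(0,1]$ and $C_0=(230\lambda/\varepsilon)^4$. Let $k\ge0$ and $n\ge m\ge2$ be integers with*
$$C_0\ln n\,\Big(C_0\frac nm\ln^2n\Big)^k\le m .$$
*Then there is an $m$-dimensional space $\Phi$ on a finite set such that*
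$$\lambda(\Phi)<(1+\varepsilon)\lambda,\qquad N_n(\Phi)\ge M_{k+1}(\lambda),\qquad\mathcal A_n(\Phi)\ge1+M_{k+1}(\lambda).$$

**Remark 2.5 (Two consequences).** Take $k=\lceil c\ln m\rceil$ with small $c$ in Theorem 2.3(ii). For every fixed $\lambda$ and $a>0$, this gives a Lebesgue constant $O(m^a)$ from $O(m)$ points, in place of the general $O(\sqrt m)$.

One may also take $\mathbb X$ to be the dual unit ball of a normed space. Then every $m$-dimensional normed space with projection constant at most $\lambda$ embeds with bounded distortion into $\ell_\infty^{n}$ for $n=O(m^{1+\alpha})$, and for $n=O(m)$ if $\lambda<2$.

**Remark 2.6 (Scope).** Like Lebesgue constants themselves, the lower bounds concern guarantees that hold for all $f$ at once. They say nothing about randomized algorithms applied to one fixed $f$. The jumps at $n=m^{1+1/k}$ are located only up to a power of $\log m$.

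## 3 Bounds on the stochastic error

The rules behind Theorem 2.3 need not return an element of $\Phi$, and they are not built to average noise. A GLS estimator does both, at the price of replacing $\lambda-1$ by $\lambda+1$.

**Theorem 3.1 (Bias and noise).** *Let $\lambda(\Phi)<\lambda$, $k\ge1$, $\varepsilon\in(0,1]$ and*
$$n\ge C\lambda^2\varepsilon^{-2}m^{1+1/k}\ln(2\lambda m).$$
*Draw $x_1,\dots,x_n$ independently from the measure $\mu$ of Theorem 2.3. With probability at least $1/2$, the GLS estimator $\hat f=\sum_iy_i\ell_i$ of Section 4.3 is well defined and gives a regression projection $L$ with*
$$1+\Lambda(L)\le\big(1+(1+\varepsilon)\lambda\big)^k,\qquad\sup_x|\ell(x)|_2\le8\lambda\sqrt{m/n}.$$
*Fix such nodes and let $y_i=f(x_i)+\varsigma_i$, with independent centered sub-Gaussian noise of variance proxy $\sigma^2$. Then, with probability at least $1-p$,*
$$\|\hat f-f\|_\infty\le\big(1+(1+\varepsilon)\lambda\big)^k\mathcal E_\Phi[f]+C\lambda^2\sigma\sqrt{\frac{m\ln(2\lambda m/p)}n}.$$

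**Remark 3.2 (The power of $\lambda$ is optimal).** In the setting of Theorem 2.1, all limit points of $\Lambda^*$ lie between $M_k(\lambda)$ and $(1+\lambda)^k-1$. Both are $\lambda^k(1+O_k(1/\lambda))$, and they coincide for $k=1$. We do not know the exact limit of $\Lambda^*$ for $k\ge2$.

## 4 Strategies for regression design

Throughout this section, $\lambda(\Phi)<\lambda$.

### 4.1 The sampling measure

Start with a regression projection of Lebesgue constant at most $\lambda$, on arbitrarily many nodes. We spread a Kiefer–Wolfowitz design along the absolute values of its Lagrange functions. The projection then becomes bounded on $L^1$ as well as on $L^\infty$.

**Lemma 4.1 (Balanced kernel).** *There are a finite set $Y\subseteq\mathbb X$, a probability measure $\mu$ with support $Y$, and a kernel $K:\mathbb X\times Y\to\mathbb R$ with $K(\cdot,y)\in\Phi$, such that*
$$Pg(x)=\int K(x,y)g(y)\,\mu(dy)$$
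*is a projection onto $\Phi$. Writing $\|\cdot\|_p$ for the $L^p(\mu)$-norm when $p<\infty$, we have*
$$\|\varphi\|_\infty^2\le4m\|\varphi\|_2^2\quad(\varphi\in\Phi),\tag{1}$$
$$\|K(x,\cdot)\|_1\le\lambda,\qquad\|K(\cdot,y)\|_1\le2\lambda,\qquad|K|\le8\lambda m.\tag{2}$$

Write $\langle u,v\rangle=\int uv\,d\mu$. For $u\in\mathbb R^Y$, let
$$Qu(y)=\langle u,K(\cdot,y)\rangle .$$
This is the adjoint of $P$. It is a projection onto the $m$-dimensional space $\Psi=\operatorname{span}\{K(x,\cdot):x\in\mathbb X\}$. It satisfies $\langle Qu,\varphi\rangle=\langle u,\varphi\rangle$ for $\varphi\in\Phi$, and it vanishes on functions orthogonal to $\Phi$. By (2) and the Schur test,
$$\|Qu\|_1\le\lambda\|u\|_1,\qquad\|Qu\|_\infty\le2\lambda\|u\|_\infty,\qquad\|Pu\|_2,\ \|Qu\|_2\le\sqrt2\,\lambda\|u\|_2.\tag{3}$$

### 4.2 Margin nets

We do not ask the nodes to reproduce integrals. We only ask that a model rarely exceeds its maximum over the nodes by much.

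**Definition 4.2 (Margin net).** A nonempty set $S\subseteq Y$ is a *$\beta$-net* if
$$\mu\{|\varphi|>\|\varphi\|_S+\gamma\}\le\beta\,\|\varphi\|_2^2/\gamma^2\qquad\text{for all }\varphi\in\Phi,\ \gamma>0 .$$

**Lemma 4.3 (Existence of margin nets).**

*(i) With probability at least $1-1/n$, a set of $n\ge3$ independent samples from $\mu$ is a $\beta$-net with $\beta=200\,m\ln n/n$.*

*(ii) For every $\beta\in(0,1]$ there is a $\beta$-net with at most $Cm/\beta^3$ points.*

**Lemma 4.4 (Moving mass to the net).** *Let $S$ be a $\beta$-net with $\beta\le1/(256\lambda^3)$. Let $\eta>0$ and $\delta=6\lambda\beta/\eta$. For every $u\in\mathbb R^Y$ there is $\xi\in\mathbb R^Y$, supported on $S$, with*
$$\|\xi\|_1\le(1+\eta)\|u\|_1,\qquad\|Q(u-\xi)\|_\infty\le2\lambda\delta\|u\|_\infty .$$

**Proposition 4.5 (Margin nets are norming).** *Let $k\ge1$ and $\varepsilon\in(0,1]$. Every $\beta$-net $S$ with $\beta\le(4\lambda)^{-55/\varepsilon}m^{-1/k}$ satisfies $N_S\le M_k((1+\varepsilon)\lambda)$.*

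**Remark 4.6 (Why $\lambda-1$ appears).** Evaluation at $x$ is represented by the density $K(x,\cdot)$, which has mass at most $\lambda$ and height $O(m)$. We move its tallest part, of mass $a$, to the net and project back to $\Psi$. The result has mass at most about $\lambda a$. One copy of $a$ is spent on reproducing the tall part, so only $(\lambda-1)a$ is new error. This error is much flatter, and after $k$ rounds it is negligible.

### 4.3 The generalized least squares estimator

Given data $y_1,\dots,y_n$ at nodes $x_i\in Y$, let $\hat f\in\Phi$ solve
$$\sum_{i=1}^n\big(y_i-\hat f(x_i)\big)\psi(x_i)=0\qquad\text{for all }\psi\in\Psi.\tag{4}$$
This is an instrumental variable estimator with instruments $\Psi$. When (4) has a unique solution, that solution is the GLS estimator with weight matrix $\Omega=\boldsymbol\Psi\boldsymbol\Psi^{\mathsf T}$, where $\boldsymbol\Psi$ is the $n\times m$ design matrix of a basis of $\Psi$.

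## A Proofs

We use symmetrization and contraction [19] in the following form. If $h$ is $1$-Lipschitz with $h(0)=0$, the $x_i$ are i.i.d., and the $\epsilon_i$ are independent signs, then
$$\mathsf E\sup_{F\in\mathcal F}\Big|\frac1n\sum_ih(F(x_i))-\mathsf Eh(F(x_1))\Big|\le4\,\mathsf E\sup_{F\in\mathcal F}\Big|\frac1n\sum_i\epsilon_iF(x_i)\Big|.\tag{5}$$

### A.1 Proof of Lemma 1.3: Norming constants

By the Hahn–Banach theorem, for every $x\in\mathbb X$,
$$\min\Big\{|c|_1:\sum_{y\in S}c_y\varphi(y)=\varphi(x)\ \ \forall\varphi\in\Phi\Big\}=\sup\{\varphi(x):\varphi\in\Phi,\ \|\varphi\|_S\le1\},\tag{6}$$
where $\min\emptyset=\infty$. A rule is a choice of one admissible $c$ for each $x$. This proves (i).

If $L$ is a rule and $P$ is a bounded projection onto $\Phi$, then $PL$ is a regression projection with the same nodes, and $\Lambda(PL)\le\|P\|\Lambda(L)$. This proves (ii). It also proves (iii), because compactness of the unit ball of $\Phi$ gives finite sets with $N_S$ arbitrarily close to $1$. ∎

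### A.2 Proof of Lemma 4.1: Balanced kernel

Choose a regression projection $Pg=\sum_{y\in Y}g(y)\ell_y$ with $\Lambda(P)\le\lambda$. By the Kiefer–Wolfowitz theorem [11], in the form of [12, Prop. 9], some finitely supported probability measure $\nu$ satisfies $\|\varphi\|_\infty^2\le\frac32m\int\varphi^2d\nu$ on $\Phi$. Add its support to $Y$, with $\ell_y=0$ at the new points.

Let $\mu_0$ be $\frac34\nu$ plus $\frac14$ times the uniform distribution on $Y$. Then $\|\varphi\|_\infty^2\le2m\int\varphi^2d\mu_0$ on $\Phi$.

Let $W$ be the matrix $W_{xy}=|\ell_y(x)|$ for $x,y\in Y$. Its row sums are at most $\lambda$. Hence
$$\tilde\mu=\sum_{j\ge0}(2\lambda)^{-j}\mu_0W^j$$
has total mass in $[1,2]$ and satisfies $\tilde\mu W\le2\lambda\tilde\mu$. Let $\mu$ be its normalization, and put $K(x,y)=\ell_y(x)/\mu(y)$.

Since $\mu\ge\mu_0/2$, we obtain (1). The first two bounds in (2) restate $\Lambda(P)\le\lambda$ and $\mu W\le2\lambda\mu$. Finally, (1) and $\|\varphi\|_2^2\le\|\varphi\|_1\|\varphi\|_\infty$ give $\|\varphi\|_\infty\le4m\|\varphi\|_1$. Applying this to $K(\cdot,y)$ gives the third bound. ∎

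### A.3 Proof of Lemma 4.3(i): Random nets

Let $\phi(x)\in\mathbb R^m$ list the values of an $L^2(\mu)$-orthonormal basis of $\Phi$. Put $z_x=(\phi(x)/\sqrt{4m},\,1)\in\mathbb R^{m+1}$. By (1), $1\le|z_x|_2^2\le2$.

For $\omega\in\mathbb R^{m+1}$, let $R(\omega)=\mu\{x:\omega\cdot z_x>0\}$, and let $\hat R(\omega)$ be the corresponding fraction of the sample. For fixed $\omega$,
$$\mathsf Ee^{-n\hat R}=\big(1-(1-e^{-1})R\big)^n\le e^{-nR/2}.$$
By Markov's inequality, with probability at least $1-1/n$ the integral of $e^{n(R/2-\hat R)}$ against $\mathcal N(0,I)$ is at most $n$. On this event, the entropy inequality $\int h\,d\rho\le\mathrm{KL}(\rho\|\pi)+\ln\int e^hd\pi$ gives
$$\int\big(\tfrac12R-\hat R\big)\,d\mathcal N(\theta,I)\le\frac{|\theta|_2^2/2+\ln n}n\qquad\text{for all }\theta\in\mathbb R^{m+1}.\tag{7}$$

By homogeneity it suffices to consider $\|\varphi\|_2^2=1/(4m)$. Then $\varphi=w\cdot\phi/\sqrt{4m}$ with $|w|_2=1$, and $|\varphi|\le1$. We may therefore assume $b:=\|\varphi\|_S+\gamma\le1$.

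Take $\theta=r(w,-b)$ with $r^2=4\ln n/\gamma^2$. Under $\mathcal N(\theta,I)$, the variable $\omega\cdot z_x$ is Gaussian with mean $r(\varphi(x)-b)$ and variance at most $2$. It is positive with probability at least $1/2$ if $\varphi(x)>b$. It is positive with probability at most $e^{-r^2\gamma^2/4}=1/n$ if $x\in S$. So (7) yields
$$\tfrac14\,\mu\{\varphi>b\}\le\frac{1+r^2+\ln n}n\le\frac{6\ln n}{n\gamma^2}.$$
Adding the same bound for $-\varphi$ gives $\mu\{|\varphi|>b\}\le192\,m\ln n\,\|\varphi\|_2^2/(n\gamma^2)$. ∎

### A.4 Proof of Lemma 4.3(ii): Nets of linear size

We sample in rounds. Each round settles half of the remaining measure, in the following sense.

**Claim.** Let $A\subseteq Y$ have measure $a>0$, and let $\delta\in(0,1]$. There are $S\subseteq A$ with $1\le|S|\le\lceil Cma/\delta^3\rceil$ and $A'\subseteq A$ with $\mu(A')\le a/2$ such that
$$\mu\big(\{|\varphi|>\|\varphi\|_S+1\}\cap(A\setminus A')\big)\le\delta\|\varphi\|_2^2\qquad(\varphi\in\Phi).\tag{8}$$

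**Step 1: Choice of $S$.** Let $\mu_A=\mu(\cdot\mid A)$, and let $r>0$ and $n$ be fixed below. Let $\hat\mu$ be the empirical measure of $n$ samples from $\mu_A$. Apply (5) with $h=1-\cos$ to $\{F\in\Phi:\|F\|_2\le r\}$. By (1), the right side of (5) is at most $8r\sqrt{m/n}$. So some sample $S$ satisfies
$$\Big|\int\cos F\,d(\mu_A-\hat\mu)\Big|\le8r\sqrt{m/n}+2\|F\|_2^2/r^2\qquad\text{for all }F\in\Phi.\tag{9}$$
The last term covers the case $\|F\|_2>r$.

**Step 2: Choice of $A'$.** For as long as possible, choose $\varphi_j\in\Phi$ such that, with $t_j=\|\varphi_j\|_S$, the set
$$V_j=\{x\in A\setminus(V_1\cup\dots\cup V_{j-1}):|\varphi_j(x)|>t_j+1\}$$
has $\mu(V_j)>\delta\|\varphi_j\|_2^2$. The process stops because $Y$ is finite. Then (8) holds with $A'=\bigcup_jV_j$, and $\sum_j\|\varphi_j\|_2^2\le a/\delta$.

Suppose that $\mu_A(A')>1/2$. By Markov's inequality, $\sum_j\varphi_j^2\le4/\delta$ on a set $A''\subseteq A'$ with $\mu_A(A'')\ge1/4$. We will combine the $\varphi_j$ into random models that contradict (9).

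**Step 3: A Fourier representation.** Fix a smooth even probability density $\chi$ supported in $[-\frac12,\frac12]$. For $t\ge0$, put
$$\theta_t=1-\chi*\mathbf 1_{[-t-1/2,\,t+1/2]} .$$
This function takes values in $[0,1]$, vanishes on $[-t,t]$, and equals $1$ outside $[-t-1,t+1]$. By Fourier inversion,
$$\theta_t(u)=\int(1-\cos\omega u)\,g_t(\omega)\,d\omega,\qquad g_t(\omega)=\frac{\sin((t+\frac12)\omega)}{\pi\omega}\,\hat\chi(\omega).$$
The function $g_t$ is even and integrable. Moreover $\int\omega^2|g_t|\le C_1:=\frac1\pi\int|\omega\hat\chi(\omega)|\,d\omega$, uniformly in $t$.

Splitting $g_t$ into its positive and negative parts $g_t^\pm$ gives $\theta_t=\theta_t^+-\theta_t^-$, with $0\le\theta_t^\pm(u)\le C_1u^2/2$.

**Step 4: The contradiction.** Let $\zeta_j^\pm$ be independent compound Poisson variables with Lévy measures $\delta g_{t_j}^\pm(\omega)\,d\omega$. They are symmetric, have variance at most $\delta C_1$, and have characteristic functions $\exp(-\delta\theta_{t_j}^\pm)$.

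The random models $F^\pm=\sum_j\zeta_j^\pm\varphi_j$ satisfy $\mathsf E\|F^\pm\|_2^2\le C_1a$. Furthermore,
$$G:=\mathsf E\cos F^--\mathsf E\cos F^+=e^{-\delta\sum_j\theta^-_{t_j}(\varphi_j)}\Big(1-e^{-\delta\sum_j\theta_{t_j}(\varphi_j)}\Big).$$
Thus $G\ge0$ everywhere, $G=0$ on $S$, and $G\ge e^{-2C_1}\delta/2$ on $A''$. With $c=e^{-2C_1}/8$, inequality (9) gives
$$c\delta\le\int G\,d(\mu_A-\hat\mu)\le16r\sqrt{m/n}+4C_1a/r^2 .$$
This is false for $r^2=12C_1a/(c\delta)$ and $n=\lceil Cma/\delta^3\rceil$ with $C$ large. The claim follows.

**Step 5: Iteration.** Let $A_1=Y$. For $j\le j_0=\lceil\log_2(40m/\beta)\rceil$, apply the claim to $A_j$ with $\delta_j=\beta/(2j^2)$, and let $A_{j+1}=A_j'$. Stop early if a set is empty. The union $S$ of the samples has size at most
$$\sum_{j\le j_0}\big(1+Cm\,2^{-j}j^6/\beta^3\big)\le Cm/\beta^3 .$$
If $\{|\varphi|>\|\varphi\|_S+1\}$ is nonempty, then $\|\varphi\|_2^2\ge1/(4m)$ by (1). In that case $\mu(A_{j_0+1})\le2^{-j_0}\le\beta\|\varphi\|_2^2/10$. Summing (8) over the rounds gives
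$$\mu\{|\varphi|>\|\varphi\|_S+1\}\le\Big(\frac{\pi^2}{12}+\frac1{10}\Big)\beta\|\varphi\|_2^2\le\beta\|\varphi\|_2^2 .$$
General $\gamma$ follows by scaling. ∎

### A.5 Proof of Lemma 4.4: Moving mass to the net

Let $0\ne\varphi\in\Phi$ and $t=\|\varphi\|_S$.

**Step 1: The bound $\|\varphi\|_2^2\le6\lambda t\|\varphi\|_1$.** For $\tau>t$, let $\varphi_\tau$ be $\varphi$ clipped to $[-\tau,\tau]$, and put
$$g=P(\varphi-\varphi_\tau)=\varphi-P\varphi_\tau\in\Phi .$$
Then $\|\varphi-g\|_\infty\le\lambda\tau$, and hence $\|g\|_S\le2\lambda\tau$. At points where $|\varphi|>4\lambda\tau$, we therefore have $|g|>\|g\|_S+\lambda\tau$. The net property for $g$, together with (3), gives
$$\mu\{|\varphi|>4\lambda\tau\}\le\frac{2\beta}{\tau^2}\int(|\varphi|-\tau)_+^2\,d\mu .$$
Multiply by $3\tau^2(4\lambda)^3$ and integrate over $\tau>t$. This yields
$$\int\big(|\varphi|^3-(4\lambda t)^3\big)_+d\mu\le128\lambda^3\beta\int|\varphi|^3d\mu\le\frac12\int|\varphi|^3d\mu .$$
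Consequently,
$$\int|\varphi|^3d\mu\le2\int\min(|\varphi|,4\lambda t)^3d\mu\le32\lambda^2t^2\|\varphi\|_1 .$$
The Cauchy–Schwarz inequality now gives $\|\varphi\|_2^2\le6\lambda t\|\varphi\|_1$. In particular $t>0$.

**Step 2: The overshoot.** Integrating the net property over $\gamma>\eta t$ gives
$$\int\big(|\varphi|-(1+\eta)t\big)_+d\mu\le\frac{\beta\|\varphi\|_2^2}{\eta t}\le\delta\|\varphi\|_1 .$$

**Step 3: Duality.** By Step 2, every $\varphi\in\Phi$ satisfies
$$|\langle u,\varphi\rangle|\le(1+\eta)\|u\|_1\|\varphi\|_S+\delta\|u\|_\infty\|\varphi\|_1 .$$
Extend this functional by the Hahn–Banach theorem from $\{(\varphi|_S,\varphi):\varphi\in\Phi\}$ to $\ell^\infty(S)\oplus L^1(\mu)$. We obtain $\xi$ supported on $S$ and $e\in\mathbb R^Y$ with
$$\|\xi\|_1\le(1+\eta)\|u\|_1,\qquad\|e\|_\infty\le\delta\|u\|_\infty,\qquad u-\xi-e\perp\Phi .$$
Then $Q(u-\xi)=Qe$, and (3) completes the proof. ∎

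### A.6 Proof of Proposition 4.5: Margin nets are norming

Put
$$\eta=\varepsilon/20,\qquad J=\lceil1/\eta\rceil\le21/\varepsilon,\qquad b=4\lambda,\qquad\lambda'=(1+\eta)\lambda .$$
Lemma 4.4 applies with $\delta=6\lambda\beta/\eta$. Since $48\lambda^2/\eta^2\le b^{9/\varepsilon}$, the assumption on $\beta$ gives
$$b^{2J}\delta\le\frac{\eta}{8\lambda}\,m^{-1/k}.\tag{10}$$
Define the heights $h_j=8\lambda m\,(b^J\delta)^{j-1}$. By (10), $h_{k+1}\le\eta$.

**Step 1: Peeling.** Fix $x\in\mathbb X$. We construct $\psi_j\in\Psi$ with $\|\psi_j\|_\infty\le h_j$, starting from $\psi_1=K(x,\cdot)$. Given $\psi_j$, let
$$F_j(\tau)=\int(|\psi_j|-\tau)_+\,d\mu .$$
By the pigeonhole principle, some $\tau_j\in\{b^i\delta h_j:0\le i<J\}$ satisfies
$$F_j(\tau_j)-F_j(b\tau_j)\le\eta F_j(\delta h_j).\tag{11}$$
Let $v_j$ be $\psi_j$ clipped to $[-\tau_j,\tau_j]$. Put $u_j=\psi_j-v_j$ and $a_j=\|u_j\|_1=F_j(\tau_j)$. Let $\xi_j$ be given by Lemma 4.4 for $u_j$, and set
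$$\psi_{j+1}=\psi_j-Q\xi_j=Qv_j+Q(u_j-\xi_j).$$
By (3) and Lemma 4.4,
$$\|\psi_{j+1}\|_\infty\le2\lambda\tau_j+2\lambda\delta h_j\le b\tau_j\le h_{j+1},\qquad\|\psi_j-\psi_{j+1}\|_1\le\lambda'a_j.\tag{12}$$

**Step 2: Mass balance.** Since $|\psi_{j+1}|\le b\tau_j$, we have pointwise
$$|\psi_j-\psi_{j+1}|\ge\big||\psi_j|-|\psi_{j+1}|\big|\ge|\psi_{j+1}|-|\psi_j|+2(|\psi_j|-b\tau_j)_+ .$$
Integrating and using (12) and (11) gives
$$\|\psi_{j+1}\|_1\le\|\psi_j\|_1+(\lambda'-2)a_j+2\eta F_j(\delta h_j).$$
By (10), $\tau_{j+1}\le b^{2J}\delta\cdot\delta h_j\le\delta h_j$. So (12) also gives
$$F_j(\delta h_j)\le F_{j+1}(\delta h_j)+\lambda'a_j\le a_{j+1}+\lambda'a_j .$$
Combining the last two displays,
$$\|\psi_{j+1}\|_1\le\|\psi_j\|_1+\big((1+2\eta)\lambda'-2\big)a_j+2\eta a_{j+1}.\tag{13}$$

**Step 3: The Moore recursion.** Let $A_j=a_1+\dots+a_j$ and $A_0=0$. Sum (13), and use $\|\psi_1\|_1\le\lambda$ and $a_{j+1}\le\|\psi_{j+1}\|_1$. This gives
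$$a_{j+1}\le\lambda+\big((1+2\eta)\lambda'-2\big)A_j+2\eta A_{j+1}.$$
Add $A_j$ to both sides and rearrange:
$$A_{j+1}\le\tilde\lambda+(\tilde\lambda-1)A_j,\qquad\text{where }\tilde\lambda=\frac{(1+\eta)(1+2\eta)}{1-2\eta}\,\lambda .$$
Hence $A_k\le M_k(\tilde\lambda)$.

**Step 4: Conclusion.** For $\varphi\in\Phi$,
$$|\varphi(x)|=|\langle\psi_1,\varphi\rangle|=\Big|\sum_{j\le k}\langle\xi_j,\varphi\rangle+\langle\psi_{k+1},\varphi\rangle\Big|\le(1+\eta)M_k(\tilde\lambda)\|\varphi\|_S+\eta\|\varphi\|_\infty .$$
Taking the supremum over $x$ gives $N_S\le\frac{1+\eta}{1-\eta}M_k(\tilde\lambda)$. Finally, $cM_k(t)\le M_k(ct)$ for $c,t\ge1$, and $\frac{1+\eta}{1-\eta}\tilde\lambda\le(1+20\eta)\lambda$ for $\eta\le1/20$. ∎

### A.7 Proof of Theorem 2.3: Upper bound

Let $\beta=(4\lambda)^{-55/\varepsilon}m^{-1/k}$. Under the assumption in (i), we have $200\,m\ln n/n\le\beta$. Both parts now follow from Lemma 4.3 and Proposition 4.5. ∎

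### A.8 Proof of Theorem 2.4: Lower bound

Put
$$\lambda_0=\Big(1+\frac\varepsilon2\Big)\lambda,\quad\eta=\frac\varepsilon{24\lambda_0},\quad d=\Big\lceil\frac{4\ln n}\eta\Big\rceil,\quad s=\frac{\eta m}{8d},\quad\Delta=\frac{4n}{\eta s}.$$
We have $d\le5\ln n/\eta$ and $1600\eta^{-4}\le C_0$. Hence $2d\Delta\le C_0\frac nm\ln^2n$ and $s/2\ge m/(C_0\ln n)$. The hypothesis therefore implies
$$(2d\Delta)^k\le s/2,\qquad s\ge2,\qquad m\ge\eta^{-2}.\tag{14}$$

**Step 1: An expander.** Let $\mathbb X$ be the disjoint union of sets $\mathbb X_0,\dots,\mathbb X_m$, each of size $n^2$. We claim that there are $d$-element sets $\Gamma_x\subseteq\{1,\dots,m\}$, for $x\in\mathbb X$, such that $\Gamma(B)=\bigcup_{x\in B}\Gamma_x$ satisfies
$$|\Gamma(B)|\ge(1-\eta)d|B|\qquad\text{whenever }|B|\le s.\tag{15}$$

Draw $d$ independent uniform elements for each $x$. Let $|B|=t\le s$ and $u=\lceil\eta dt\rceil$. The probability that at least $u$ of the $dt$ draws for $B$ repeat an earlier one is at most
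$$\binom{dt}u\Big(\frac{dt}m\Big)^u\le\Big(\frac e8\Big)^u\le n^{-4t}.$$
Since $|\mathbb X|\le n^4/3$, a union bound gives (15) with probability at least $1/2$. Enlarging each set to exactly $d$ elements preserves (15).

Let $v_x=\pm\mathbf 1_{\Gamma_x}/d\in\mathbb R^m$, with arbitrary signs. As in [5], (15) implies
$$\Big|\sum_{x\in B}z_xv_x\Big|_1\ge(1-2\eta)\sum_{x\in B}|z_x|\qquad\text{for }|B|\le s.\tag{16}$$
To see this, order $B$ by decreasing $|z_x|$. Let $r_x$ count the elements of $\Gamma_x$ that lie in an earlier set. In each coordinate, bound the sum below by the modulus of its first term minus the moduli of the others. The left side of (16) is then at least $\sum|z_x|-\frac2d\sum r_x|z_x|$. By (15), the first $t$ numbers $r_x$ sum to at most $\eta dt$. Summation by parts gives (16).

**Step 2: The model space.** For each $i\ge1$, choose the signs so that the mean $\bar v_i$ of $v_x$ over $\mathbb X_i$ satisfies $|\bar v_i|_2\le1/n$. This is possible because random signs give $\mathsf E|\bar v_i|_2^2=1/(dn^2)$. Then $|\bar v_i|_1\le\sqrt m/n\le\eta$.

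With $e_1,\dots,e_m$ the standard basis, define the features
$$\phi(x)=\begin{cases}\lambda_0v_x,&x\in\mathbb X_0,\\ e_i+(\lambda_0-1)v_x,&x\in\mathbb X_i,\ i\ge1,\end{cases}$$
and let $\Phi=\{\theta\cdot\phi:\theta\in\mathbb R^m\}$.

Let $Wf\in\mathbb R^m$ list the means of $f$ over $\mathbb X_1,\dots,\mathbb X_m$. Then $W(\theta\cdot\phi)=(I+E)\theta$, where $\|E\|_{\infty\to\infty}\le\lambda_0\eta=\varepsilon/24$. So $\dim\Phi=m$, and $f\mapsto((I+E)^{-1}Wf)\cdot\phi$ is a projection onto $\Phi$. Since $|\phi(x)|_1\le\lambda_0$,
$$\lambda(\Phi)\le\frac{\lambda_0}{1-\varepsilon/24}<(1+\varepsilon)\lambda .$$

**Step 3: Discarding heavily sampled coordinates.** Fix any $S\subseteq\mathbb X$ with $|S|\le n$. Put $\Gamma_x^+=\Gamma_x\cup\{i\}$ for $x\in\mathbb X_i$ with $i\ge1$, and $\Gamma_x^+=\Gamma_x$ for $x\in\mathbb X_0$.

Initially, let $H$ consist of the coordinates that lie in more than $\Delta$ of the sets $\Gamma_x^+$, $x\in S$. There are at most $2dn/\Delta=\eta ds/2$ of them. While some point $x\in\mathbb X$ that has not been discarded has $|\Gamma_x\cap H|>3\eta d$, discard $x$ and add $\Gamma_x^+$ to $H$.

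Each step adds at most $(1-3\eta)d+1\le(1-2\eta)d$ coordinates. After $t\le s$ steps, (15) gives
$$(1-\eta)dt\le\eta ds/2+(1-2\eta)dt,$$
that is, $t\le s/2$. Since $\lfloor s\rfloor>s/2$, the process stops after at most $s/2$ steps.

As $|\mathbb X_0|>n+s$, we can choose a point $x^*\in\mathbb X_0\setminus S$ that was not discarded. Let $S'$ consist of $x^*$ and the points of $S$ that were not discarded. Every $x\in S'$ has $|\Gamma_x\cap H|\le3\eta d$.

**Step 4: Neighbourhoods of $x^*$.** Let $B_0=\{x^*\}$. Given $B_j\subseteq S'$ with $|B_j|\le s/2$, enlarge it to a set $\bar B_j$ as follows. While some $x\in S'$ outside the current set $B$ has $|\Gamma_x\cap\Gamma(B)|>3\eta d$, add $x$ to $B$. After $t\le|B_j|$ additions, (15) gives
$$(1-\eta)d(|B_j|+t)\le d|B_j|+(1-3\eta)dt,$$
that is, $t\le|B_j|/2$. Hence $|\bar B_j|\le\frac32|B_j|\le s$. Put
$$U_j=\Gamma(\bar B_j)\setminus H,\qquad B_{j+1}=\{x\in S':\Gamma_x^+\cap U_j\ne\emptyset\}.$$
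Then $\bar B_j\subseteq B_{j+1}$ and $|B_{j+1}|\le1+\Delta|U_j|\le2d\Delta|B_j|$. By (14), the construction can be carried out for $j=0,\dots,k$.

**Step 5: The Moore recursion.** Suppose that $\phi(x^*)=\sum_{x\in S}c_x\phi(x)$. The features of discarded points vanish outside $H$. On the coordinates outside $H$, we therefore have
$$\sum_{x\in S'}z_xv_x=\pi,\qquad\text{where }\pi_i=\sum_{x\in S'\cap\mathbb X_i}c_x.\tag{17}$$
Here $z_{x^*}=\lambda_0$. For the other points, $z_x=-\lambda_0c_x$ if $x\in\mathbb X_0$, and $z_x=-(\lambda_0-1)c_x$ otherwise.

Let $A_j=\sum_{x\in B_j\setminus\{x^*\}}|c_x|$, so that $A_0=0$. We compare the $\ell^1$-norms of the two sides of (17) on $U_j$.

- The right side has norm at most $A_{j+1}$.
- The terms with $x\in\bar B_j$ sum to a vector of norm at least $(1-5\eta)\sum_{x\in\bar B_j}|z_x|$ on $U_j$. This follows from (16) and $|\Gamma_x\cap H|\le3\eta d$.
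- Any other $x\in S'$ contributes only if $x\in B_{j+1}$. By the construction of $\bar B_j$, it then contributes at most $3\eta\lambda_0|c_x|$.

Together these give
$$A_{j+1}\ge(1-5\eta)\big(\lambda_0+(\lambda_0-1)A_j\big)-3\eta\lambda_0A_{j+1}.$$
The number $\rho=(1-5\eta)/(1+3\eta\lambda_0)$ lies in $[1-\varepsilon/3,\,1]$. So $\rho\lambda_0\ge\lambda$ and $\rho(\lambda_0-1)\ge\lambda-1$, and hence
$$A_{j+1}\ge\lambda+(\lambda-1)A_j\qquad(0\le j\le k).$$
We conclude that $|c|_1\ge A_{k+1}\ge M_{k+1}(\lambda)$.

**Step 6: Arbitrary algorithms.** By Step 5 and (6), some $\varphi\in\Phi$ has $\|\varphi\|_S\le1$ and $\varphi(x^*)\ge M_{k+1}(\lambda)$. Since $S$ was arbitrary, this proves the bound on $N_n(\Phi)$.

Given an algorithm, let $S$ be the set it queries when all answers are zero. The two functions
$$f_\pm=\pm\big(\varphi\mathbf 1_{\mathbb X\setminus S}+\mathbf 1_{\{x^*\}}\big)$$
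vanish on $S$ and satisfy $\mathcal E_\Phi[f_\pm]\le1$. The algorithm returns the same output for both. For one of them, its error at $x^*$ is at least $1+M_{k+1}(\lambda)$. ∎

### A.9 Proof of Theorem 2.1 and Corollary 2.2: Staircase and threshold

In Theorem 2.1 we have $(k-1)\alpha<1<k\alpha$. For large $m$, Theorem 2.3(i) therefore applies with $k$, and Theorem 2.4 applies with $k-1$. For any $1<\lambda_-<\lambda<\lambda_+$, they show that $N^*$ and $\mathcal A^*-1$ eventually lie in $[M_k(\lambda_-),M_k(\lambda_+)]$. Letting $\lambda_\pm\to\lambda$ proves the theorem.

For the upper bounds in Corollary 2.2(i), apply Theorem 2.3(ii) with $k=\lceil\ln m\rceil$. Then use $M_k(\lambda_+)\le\lambda_+/(2-\lambda_+)$ for $\lambda_+<2$, together with Lemma 1.3(ii).

If $n=m^{1+o(1)}$, where we may assume $n\ge m$, then Theorem 2.4 eventually applies with every fixed $k$. So the lower limits of $N^*$ and $\mathcal A^*-1$ are at least $\sup_kM_k(\lambda)$. This supremum is $\lambda/(2-\lambda)$ for $\lambda<2$ and is infinite for $\lambda\ge2$. This proves the rest of (i), and also (ii).

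In (iii), Theorems 2.3(i) and 2.4 both apply with values $k=(1+o(1))\ln m/\ln(n/m)\to\infty$. For $\lambda_\pm>2$ we have $\ln M_k(\lambda_\pm)\sim k\ln(\lambda_\pm-1)$. Let $\lambda_\pm\to\lambda$, and use Lemma 1.3(ii) for $\Lambda^*$. ∎

### A.10 Proof of Theorem 3.1: Bias and noise

Define $D:\mathbb R^n\to\Phi$ and $T:\Phi\to\Phi$ by
$$Dy=\frac1n\sum_iy_iK(\cdot,x_i),\qquad T\varphi=D\big(\varphi(x_i)\big)_{i\le n}.$$
Equation (4) says that $T\hat f=Dy$. Put $\rho=\varepsilon m^{-1/(2k)}/12$ and $\lambda'=(1+\varepsilon/2)\lambda$. By Theorem 2.3, applied with both of its parameters $k$ and $\varepsilon$ equal to $1$, there is a fixed set $S_0$ with $N_{S_0}\le2\lambda$ and $\ln|S_0|\le C\ln(2\lambda m)$.

**Step 1: Three events.** Each of the following statements fails with probability at most $1/6$.

(a) *$\|I-T\|\le\rho$ on $(\Phi,\|\cdot\|_2)$.* The operator $T$ is the mean of the independent operators $Z_i\varphi=\varphi(x_i)K(\cdot,x_i)$, and $\mathsf EZ_i=I$. By (2), $\|K(\cdot,y)\|_2\le4\lambda\sqrt m$. With (1) and (3), this gives
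$$\|Z_i\|\le8\lambda m,\qquad\|\mathsf EZ_i^*Z_i\|\le16\lambda^2m,\qquad\|\mathsf EZ_iZ_i^*\|\le8\lambda^2m .$$
The matrix Bernstein inequality [18, Thm. 1.6] bounds the failure probability by $2m\exp(-n\rho^2/(C\lambda^2m))$.

(b) *$\|Dy\|_\infty\le\lambda'|y|_\infty$ for all $y$.* By (5),
$$\mathsf E\sup_x\Big|\frac1n\sum_i|K(x,x_i)|-\|K(x,\cdot)\|_1\Big|\le4\,\mathsf E\Big\|\frac1n\sum_i\epsilon_iK(\cdot,x_i)\Big\|_\infty\le8\lambda\,\mathsf E\Big\|\frac1n\sum_i\epsilon_iK(\cdot,x_i)\Big\|_{S_0}.$$
At each point of $S_0$, the summands are bounded by $8\lambda m$ and have variance at most $8\lambda^2m$. By Bernstein's inequality and a union bound, the right side is at most $C\lambda^2\sqrt{m\ln(2\lambda m)/n}\le\varepsilon\lambda/12$. Markov's inequality gives the statement.

(c) *$\frac1n\sum_i\psi(x_i)^2\le2\|\psi\|_2^2$ for all $\psi\in\Psi$.* For $\psi\in\Psi$ we have $|\psi(y)|=|\langle\psi,K(\cdot,y)\rangle|\le4\lambda\sqrt m\,\|\psi\|_2$. The matrix Chernoff inequality [18, Thm. 1.1] bounds the failure probability by $m\exp(-n/(48\lambda^2m))$.

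From now on, assume (a), (b) and (c). Then $T$ is invertible, with $\|T^{-1}\|\le2$ in $L^2(\mu)$. So $\hat f=T^{-1}Dy$ defines a regression projection.

**Step 2: The Lebesgue constant.** Write
$$T^{-1}=\sum_{j<k}(I-T)^j+T^{-1}(I-T)^k .$$
By (b), $I-T$ has norm at most $1+\lambda'$ on $(\Phi,\|\cdot\|_\infty)$. By (a) and (1), the last term has norm at most $4\sqrt m\,\rho^k\le\varepsilon/3$ on the same space. Therefore
$$\Lambda(L)\le\lambda'\sum_{j<k}(1+\lambda')^j+\frac{\varepsilon\lambda'}3\le(1+\lambda')^k-1+\frac{\varepsilon\lambda}2\le\big(1+(1+\varepsilon)\lambda\big)^k-1 .$$

**Step 3: The noise.** Let $\|g\|_2\le1$. By (c) and (3),
$$\langle Dy,g\rangle=\frac1n\sum_iy_i\,Qg(x_i)\le\frac{2\lambda|y|_2}{\sqrt n}.$$
Together with (1), this gives $\|T^{-1}Dy\|_\infty\le8\lambda\sqrt{m/n}\,|y|_2$, which is the stated bound on $|\ell(x)|_2$.

The stochastic error $\sum_i\varsigma_i\ell_i$ lies in $\Phi$, so its sup-norm is at most $2\lambda$ times its maximum over $S_0$. By the sub-Gaussian tail bound and a union bound over $S_0$, with probability at least $1-p$ this sup-norm is at most
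$$16\lambda^2\sigma\sqrt{\frac{2m\ln(2|S_0|/p)}n}.$$
Adding Lebesgue's inequality for the bias completes the proof. ∎
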